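# A Short Proof for Bregman Projections over Submodular Base Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Gupta, Goemans and Jaillet states that their algorithm CARD-INC-FIX projects onto a cardinality-based submodular base polytope in $O(|E|^2)$ time, under any uniformly separable mirror map. We give a short, self-contained proof. One exchange argument shows that no coordinate of an iterate ever exceeds its optimal value, and feasibility and optimality both follow from this bound. The proof uses no duality, Lagrange multipliers or greedy algorithm, and it needs only strict convexity. The same lemma gives the correctness of their general algorithm INC-FIX and their characterization of the minimizer.

## 1 Introduction

Each step of mirror descent minimizes a Bregman divergence $D_\omega(x,y)=\omega(x)-\omega(y)-\nabla\omega(y)^T(x-y)$ over the decision set. When the decisions are $k$-subsets, rankings or spanning trees, this set is the base polytope of a submodular function $f$ on a ground set $E$. Gupta, Goemans and Jaillet [10] extended Fujishige's monotone algorithm [5] to a method, INC-FIX, that minimizes separable convex functions over such polytopes. Their main theorem [10, Theorem A.1] concerns the case $f(S)=g(|S|)$ and $\omega(x)=\sum_e w(x(e))$, where a variant called CARD-INC-FIX finds the projection in $O(|E|^2)$ time.

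Earlier proofs follow two routes. The first certifies the output. In the argument outlined in [10] (see also [11]), the iterates stay sorted and feasible, and the gradient of the output has tight level sets. First order conditions and Edmonds' greedy algorithm then give optimality. The related prefix algorithms of [16, 15] are analyzed by verifying the Karush–Kuhn–Tucker conditions.

The second route, due to Lim and Wright [13] and developed in [4, 14], leads to a different and faster algorithm. It combines an ordering lemma, a duality with isotonic optimization, and the correctness of the pool adjacent violators method [3].

In this note we compare each iterate $x$ with the minimizer $x^*$ and prove the invariant $0\le x\le x^*$. Any such $x$ satisfies all the submodular inequalities, and it equals $x^*$ as soon as it is a base. So there is no certificate to construct and no separate feasibility proof. Nor do we need to show that $x^*$ is sorted, compare the gradient levels of different iterations, or treat zero coordinates separately. What remains is one lemma and one loop invariant.

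The ingredients are classical. The exchange step is the necessary condition for optimality of Fujishige [5] and Groenevelt [9], and Lemma 1 is a form of the lexicographic optimality of $x^*$ [6, Theorem 9.1]. Bounding an optimum from below by greedy iterates is familiar from integer resource allocation [12, 7]; see [1, Section 4]. It is also observed in [10], as a consequence of correctness, that the iterates agree with $x^*$ on their tight elements. Our contribution is to make this comparison the whole correctness proof. All citations are for credit, and only elementary calculus and compactness are assumed.

Section 2 proves the main theorem. Appendix A, which that proof does not use, treats INC-FIX and the optimality criterion [10, Theorem 2.1].

## 2 Convex Minimization on Base Polytopes from Below

Let $E=[n]=\{1,\dots,n\}$. As throughout [10], let $f:2^E\to\mathbb R$ be monotone and submodular with $f(\emptyset)=0$. Write $x(U)=\sum_{e\in U}x(e)$ and

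$$P(f)=\{x\in\mathbb R^E_+ : x(U)\le f(U)\ \ \forall\, U\subseteq E\},\qquad B(f)=\{x\in P(f): x(E)=f(E)\}.$$

A set $U$ is *tight* at $x\in P(f)$ if $x(U)=f(U)$. The slack $f(U)-x(U)$ is nonnegative and submodular, so unions and intersections of tight sets are tight. Let $T(x)$ be the largest tight set.

Let $h(x)=\sum_e h_e(x(e))$ be defined on a product $\mathcal D=\prod_e\mathcal D_e$ of open intervals. Assume that each $h_e$ is differentiable and strictly convex with $h_e'(\mathcal D_e)=\mathbb R$, that $P(f)\subseteq\overline{\mathcal D}$, and that $B(f)\cap\mathcal D\neq\emptyset$. At finite endpoints of $\mathcal D_e$, define $h_e$ by its limit, possibly $+\infty$.

By compactness, $h$ has a minimizer $x^*$ over $B(f)$. It lies in $\mathcal D$ for the usual reason (cf. [2]). Otherwise, take $z\in B(f)\cap\mathcal D$. Since $h_e'$ tends to $-\infty$ and $+\infty$ at the two ends of $\mathcal D_e$, the derivative of $\tau\mapsto h(x^*+\tau(z-x^*))$ tends to $-\infty$ as $\tau\downarrow0$, contradicting minimality. Strict convexity now makes $x^*$ unique. Put

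$$c_e=h_e'(x^*(e)),\qquad u^\lambda(e)=(h_e')^{-1}(\lambda)\quad(\lambda\in\mathbb R).$$

Each $u^\lambda(e)$ is continuous and strictly increasing in $\lambda$, and $u^\lambda(e)\le x^*(e)$ exactly when $\lambda\le c_e$.

**Key idea of the proof:** We keep the iterates below $x^*$. From $x(U)\le x^*(U)\le f(U)$ we get:

$$\text{if } 0\le x\le x^*,\ \text{ then } x\in P(f),\ \ T(x)\text{ is tight at }x^*,\ \text{ and } x=x^* \text{ on } T(x). \tag{1}$$

The algorithms raise coordinates to values $u^\lambda(e)$. The following lemma tells, without knowledge of $x^*$, which levels $\lambda$ are safe.

**Lemma 1.** *Let $T$ be tight at $x^*$ and let $\lambda\in\mathbb R$. The following are equivalent:*

- (a) *$u^\lambda\le x^*$ on $E\setminus T$;*
- (b) *$u^\lambda\le z$ on $E\setminus T$ for some $z\in P(f)$ at which $T$ is tight;*
- (c) *$u^\lambda(A)\le f(T\cup A)-f(T)$ for all $A\subseteq E\setminus T$.*

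*Proof.* For (a)⇒(b), take $z=x^*$. For (b)⇒(c), use $u^\lambda(A)\le z(A)=z(T\cup A)-f(T)$.

Suppose that (a) fails, so $c_e<\lambda$ for some $e\notin T$. Let $S_e$ be the smallest set that contains $e$ and is tight at $x^*$. For $s\in S_e\setminus\{e\}$, move a small amount from $x^*(s)$ to $x^*(e)$. Every tight set containing $e$ contains $s$, so the new point $x'$ satisfies $x'(U)\le f(U)$ for all $U$. Also $x'(s)=f(E)-x'(E\setminus\{s\})\ge0$ by monotonicity, so $x'\in B(f)$. The move cannot decrease $h$, hence

$$c_s\le c_e\qquad\text{for all } s\in S_e. \tag{2}$$

Thus $u^\lambda>x^*$ on the nonempty set $A=S_e\setminus T$. Since $T$ and $T\cup A=T\cup S_e$ are tight at $x^*$,

$$u^\lambda(A)>x^*(A)=f(T\cup A)-f(T),$$

and (c) fails. ∎

A *valid starting point* [11, Section 4.1] is either $x^{(0)}=0$, if $0\in\mathcal D$, or a point $x^{(0)}=u^\lambda\in P(f)$. In both cases $0\le x^{(0)}\le x^*$. For the second case, apply Lemma 1 with $T=\emptyset$.

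**Bregman Projections for Cardinality-based Functions.** Now let $f(S)=g(|S|)$ and $h(x)=D_\omega(x,y)$, where $\omega(x)=\sum_e w(x(e))$ and $y\in\mathcal D=\mathcal D_w^E$. Number the elements so that $y(1)\ge\dots\ge y(n)$. Then

$$u^\lambda(e)=(w')^{-1}\big(\lambda+w'(y(e))\big)$$

is nonincreasing in $e$. In this notation, [10, Algorithm 2] reads as follows.

> **CARD-INC-FIX.** Start at $x=x^{(0)}$. While $T(x)\ne E$:
>
> 1. Let $t=|T(x)|$. For $k=t+1,\dots,n$, let $\epsilon_k$ be the solution $\lambda$ of
> $$u^\lambda(\{t+1,\dots,k\})=g(k)-g(t). \tag{3}$$
> 2. Let $\epsilon=\min_k\epsilon_k$, and set $x(e)\leftarrow\max\{x(e),u^\epsilon(e)\}$ for all $e\notin T(x)$.
>
> Return $x$.

As in [10], solving (3) is a unit-cost oracle call. The equation has no root when $(g(k)-g(t))/(k-t)\notin\mathcal D_w$, which happens for the logistic loss on the simplex. We then read $\epsilon_k$ as $+\infty$ if the left side is always too small, and as $-\infty$ if it is always too large. In every case, the left side is at most the right side exactly when $\lambda\le\epsilon_k$.

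The next theorem is [10, Theorem A.1], with strong convexity relaxed to strict convexity.

**Theorem 2.** *Let $f$ be cardinality-based. Let $w$ be differentiable and strictly convex on an open interval $\mathcal D_w$, with $w'(\mathcal D_w)=\mathbb R$, $P(f)\subseteq\overline{\mathcal D}$ and $B(f)\cap\mathcal D\ne\emptyset$. From any valid starting point,* CARD-INC-FIX *returns $x^*=\arg\min_{z\in B(f)}D_\omega(z,y)$ in $O(|E|^2)$ time.*

*Proof.* We maintain the following invariant, for an index $p$ that grows in every iteration:

$$0\le x\le x^*,\qquad [p]\text{ is tight at }x,\qquad x(p+1)\ge\dots\ge x(n).$$

It holds at the start with $p=0$.

*The tight set is a prefix.* Let $t=|T(x)|\ge p$. Among the $t$-element sets containing $[p]$, the set $[t]$ has the largest $x$-sum. So $x([t])\ge x(T(x))=g(t)$, which makes $[t]$ tight and gives $T(x)=[t]$. If $t=n$, the algorithm stops, and $x=x^*$ by (1). Assume $t<n$.

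*The update stays below $x^*$.* By (1), Lemma 1 applies to $T=[t]$. As $u^\lambda(e)$ is nonincreasing in $e$, condition (c) only needs checking on the sets $A=\{t+1,\dots,k\}$. So (c) says $\lambda\le\epsilon$, while (a) says $\lambda\le\min_{e>t}c_e$. Therefore

$$\epsilon=\min_{e>t}c_e .$$

In particular $\epsilon$ is finite, and the update preserves $0\le x\le x^*$.

*The prefix grows.* Choose $k>t$ with $\epsilon_k=\epsilon$. After the update,

$$x([k])\ge g(t)+u^\epsilon(\{t+1,\dots,k\})=g(k),$$

so $[k]$ is tight. Beyond $k$, the new $x$ is a maximum of two nonincreasing sequences. The invariant thus holds with $p=k$.

There are at most $n$ iterations after the initial sort. Each finds $t$ as the largest index with $x([t])=g(t)$, makes at most $n$ oracle calls, and updates at most $n$ coordinates. The total time is $O(n^2)$. ∎

## A Convex Minimization on General Polymatroids

We return to the general $f$ and $h$ from the start of Section 2.

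**Correctness of the INC-FIX algorithm:** With its two loops merged, [10, Algorithm 1] (see also [11, 8]) is the following.

> **INC-FIX.** Start at $x=x^{(0)}$ with $N=E$. While $N\neq\emptyset$, let $\lambda=\min_{e\in N}h_e'(x(e))$, let $M\subseteq N$ be the set where this minimum is attained, and do one of the following.
>
> - *Fix.* If $M\cap T(x)\ne\emptyset$, remove $M\cap T(x)$ from $N$.
> - *Increase.* Otherwise, replace $x$ by $u^\mu$ on $M$, for the largest admissible $\mu\ge\lambda$. Here $\mu$ is *admissible* if the new point is in $P(f)$ and $\mu\le h_e'(x(e))$ for all $e\in N\setminus M$.
>
> Return $x$.

**Theorem 3.** *From any valid starting point,* INC-FIX *returns $x^*$ after at most $n$ fix steps, each preceded by at most $n$ increase steps.*

*Proof.* We show that $0\le x\le x^*$ persists. The iterates increase within $P(f)$, so tight sets stay tight and $T=T(x)$ contains $E\setminus N$. In an increase step, let $z$ be the point given by any admissible $\mu$. Then $T$ is tight at $z$, and $z\ge u^\mu$ on $N\supseteq E\setminus T$. By (1) and Lemma 1, $u^\mu\le x^*$ on $E\setminus T\supseteq M$, so $z\le x^*$.

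This also bounds the admissible values from above. They form a closed set containing $\lambda$, so a largest one exists. At that value, either $M$ grows, or a set meeting $M$ becomes tight and a fix step follows. Each fix step shrinks $N$, which gives the step counts. At the end $T(x)=E$, and $x=x^*$ by (1). ∎

**Characterization of the minimizer:** Lemma 1 also yields [10, Theorem 2.1]. The hypothesis $B(f)\cap\mathcal D\ne\emptyset$ can be dropped here, because each side of the equivalence implies it. Taking $\mathcal D$ to be a product loses nothing. Indeed, $\nabla h$ is injective on the product of the coordinate projections of $\mathcal D$, so the assumption $\nabla h(\mathcal D)=\mathbb R^E$ of [10] forces $\mathcal D$ to equal that product.

**Theorem 4.** *Let $x\in\mathcal D$, let $\gamma_1<\dots<\gamma_k$ be the distinct entries of $\nabla h(x)$, and let $L_i=\{e: h_e'(x(e))\le\gamma_i\}$. Then $x$ minimizes $h$ over $B(f)$ if and only if $x\in B(f)$ and every $L_i$ is tight at $x$.*

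*Proof.* The derivation of (2) applies to every $e\in E$. So if $x=x^*$, then $L_i=\bigcup_{e\in L_i}S_e$, which is tight.

Conversely, let $x\in B(f)$ have every $L_i$ tight. Suppose inductively that $x=x^*$ on $L_{i-1}$, where $L_0=\emptyset$. Lemma 1 with $T=L_{i-1}$, $\lambda=\gamma_i$ and $z=x$ gives $x=u^{\gamma_i}\le x^*$ on $L_i\setminus L_{i-1}$. Since $x(L_i)=f(L_i)\ge x^*(L_i)$, we get $x=x^*$ on $L_i$. Finally, $L_k=E$. ∎
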